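# LIFTING $*$-CONTINUOUS CLOSED CONVEX SETS TO REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $*$-continuity of a closed convex set [Zheng, J. Appl. Numer. Optim. 4 (2022), 119-128] plays, in a general Banach space, the role that Gale–Klee continuity plays in a reflexive one. This paper asks whether every proper $*$-continuous set is a continuous affine image of a continuous closed convex set in a reflexive space. For bounded sets, this follows from the Davis–Figiel–Johnson–Pełczyński theorem. We prove that it holds for all proper $*$-continuous subsets of a Banach space $X$ if and only if $X$ is reflexive, has the Schur property, or is not weakly compactly generated. Every other space contains a counterexample that is strongly exposed by each nonzero continuous linear functional bounded above on it. We also prove that the least density of a space containing a counterexample whose recession cone is a half-line is the dominating number $\mathfrak d$.

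**Keywords.** $*$-continuous set; Factorization through a reflexive space; Recession cone; Schur property; Dominating number.

## 1. Introduction

Following Gale and Klee [1], a closed convex set $A$ in a Banach space $X$ is called *continuous* if its support functional
$$\sigma_A(x^*):=\sup_{a\in A}\langle x^*,a\rangle$$
is continuous on $X^*\setminus\{0\}$ or, equivalently, if $\mathrm{dom}(\sigma_A)\setminus\{0\}$ is open. In reflexive spaces, continuity was related to strict separation by Ernst, Théra and Zălinescu [2], and to well-posed convex optimization by Zheng [3].

To dispense with reflexivity, Zheng [4] called $A$ *$*$-continuous* if, whenever $x^*\in\mathrm{dom}(\sigma_A)\setminus\{0\}$, $a_n\in A$ and $\langle x^*,a_n\rangle\to\sigma_A(x^*)$, some subsequence of $\{a_n\}$ converges weakly. Separation and solvability theorems for such sets in arbitrary Banach spaces are proved in [4]. The two notions compare as follows (see [4, Proposition 2.1 and Remark 2.1]).

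**Theorem 1.1.** *Every $*$-continuous set is continuous. In a reflexive Banach space, the converse also holds.*

There is a simple way to produce $*$-continuous sets in a nonreflexive space $X$. Take a continuous set $C$ in a reflexive space $R$ and a bounded linear operator $T:R\to X$ with dense range. If $T(C)$ is closed, then it is $*$-continuous: lift a maximizing sequence to $C$ and apply Theorem 1.1. Call a set *proper* if it is nonempty and different from the whole space. We ask:

*Is every proper $*$-continuous set a continuous affine image of a continuous set in a reflexive space?*

A positive answer would reduce optimization over $*$-continuous sets to the reflexive theory by a change of variables. Bounded $*$-continuous sets are weakly compact by the James theorem. For them, the answer is positive by the following result of Davis, Figiel, Johnson and Pełczyński [5].

**Theorem 1.2.** *For every weakly compact subset $W$ of a Banach space $X$, there exists a reflexive Banach space $R$, continuously included in $X$, whose unit ball contains $W$.*

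The unbounded case does not seem to have been considered. Theorem 1.2 still places the set inside a reflexive space. However, that space carries more functionals than $X$, and these may destroy continuity.

Our main result, Theorem 3.4, shows that the answer is positive for all proper $*$-continuous subsets of $X$ exactly when $X$ is reflexive, has the Schur property, or is not weakly compactly generated. Thus it is positive in $\ell_1$, and negative in $c_0$, $C[0,1]$, $L_1[0,1]$ and even $\ell_1\oplus\ell_2$. The counterexamples can be chosen so that all the maximizing sequences above converge in norm (Theorem 3.3). For sets whose recession cone is a half-line, the answer is positive in spaces of density less than $\mathfrak d$, and negative in a space of density $\mathfrak d$ (Theorems 3.2 and 3.5).

The constructions exploit the link between weakly compact sets and $\mathbb N^{\mathbb N}$, which was studied by Avilés, Plebanek and Rodríguez [6]. For the role of small cardinals in weak compact generation, see [7]. The use of independent random variables in Theorem 3.5 is in the spirit of Rosenthal [8].

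## 2. Preliminaries

All spaces are real, and all closed convex sets are nonempty. We write $B_X$ for the closed unit ball, $\mathrm{dens}(X)$ for the density character, and $|x^*|_W:=\sup_{w\in W}|\langle x^*,w\rangle|$. Linear spans and affine hulls are algebraic. A Banach space is *weakly compactly generated* (WCG) if some weakly compact subset has dense span. It has the *Schur property* if its weakly convergent sequences converge in norm. The classical theorems used by name can be found in [9].

Let $\mathcal N:=\mathbb N^{\mathbb N}$ carry the product topology, and let $\alpha|k:=(\alpha(1),\dots,\alpha(k))$. A family $\Gamma\subset\mathcal N$ is *dominating* if, for every $N\in\mathcal N$, some $\alpha\in\Gamma$ satisfies $\alpha(k)\ge N(k)$ for all large $k$. The least cardinality $\mathfrak d$ of such a family satisfies $\aleph_1\le\mathfrak d\le2^{\aleph_0}$, and the equality $\mathfrak d=\aleph_1$ is independent of ZFC (see [10]).

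The two parts of the next lemma are due to Amir and Lindenstrauss [11] and to Troyanski [12], respectively.

**Lemma 2.1.** *Let $Y$ be a WCG Banach space.*

*(i) Every separable subspace of $Y$ lies in a separable subspace that is the range of a norm-one projection.*

*(ii) $Y$ has an equivalent locally uniformly rotund norm, that is, one for which $\|y_n\|\to\|y\|$ and $\|y_n+y\|\to2\|y\|$ imply $y_n\to y$.*

The recession cone of a closed convex set $A$ is
$$A^\infty:=\{d:A+\mathbb R_+d\subset A\}=\{d:\langle x^*,d\rangle\le0\ \ \forall x^*\in\mathrm{dom}(\sigma_A)\}.\tag{2.1}$$
It contains every weak limit of a sequence $a_n/t_n$ with $a_n\in A$ and $t_n\to+\infty$.

If $x^*\in\mathrm{int}(\mathrm{dom}(\sigma_A))$, then $\sigma_A$ is bounded above near $x^*$. Hence there exist $r>0$ and $c'\ge0$ such that
$$\langle x^*,a\rangle+r\|a\|\le c'\quad\forall a\in A.\tag{2.2}$$
In particular, for a proper continuous set $A$, there exist $\varphi\in X^*\setminus\{0\}$ and $c\ge0$ such that
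$$\|a\|\le\varphi(a)+c\quad\forall a\in A\tag{2.3}$$
(compare the well-positioned sets of [13]). Translating $A$ changes only $c$. Whenever (2.3) holds, we fix $\varphi$ and put
$$D_A:=\{d\in A^\infty:\varphi(d)=1\}.$$

We call $A$ *boundedly weakly compact* if its intersections with closed balls are weakly compact. The following lemma is a version of the Gale–Klee description of continuity by the absence of asymptotes and boundary rays.

**Lemma 2.2.** *Let $A$ be an unbounded closed convex set in a Banach space $X$.*

*(i) If $A$ is continuous, then $A-\mathbb R_+d$ is dense in $X$ for every $d\in A^\infty\setminus\{0\}$.*

*(ii) Let $A$ be boundedly weakly compact and satisfy (2.3). Then $D_A$ is nonempty, convex and weakly compact. If $A-\mathbb R_+d$ is dense in $X$ for every extreme point $d$ of $D_A$, then $A$ is continuous.*

*Proof.* By the separation theorem, $A-\mathbb R_+d$ is dense if and only if $\langle x^*,d\rangle<0$ for all $x^*\in\mathrm{dom}(\sigma_A)\setminus\{0\}$. Since (2.2) gives $\langle x^*,d\rangle\le-r\|d\|$ on $A^\infty$, (i) follows.

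In (ii), the set $D_A$ is closed, convex and contained in $B_X$, and a translate of it lies in $A$. Hence it is weakly compact. Suppose that $a_n\in A$ and $\|a_n\|\to\infty$. Then $t_n:=\varphi(a_n)\to+\infty$, and the points $(1-1/t_n)a_1+a_n/t_n$ eventually lie in a bounded part of $A$. So a subsequence of $\{a_n/t_n\}$ converges weakly to a point of $D_A$. This shows that $D_A\ne\emptyset$. It also shows that a functional which is unbounded above on $A$ is nonnegative somewhere on $D_A$.

Now assume the density condition, and let $x^*\in\mathrm{dom}(\sigma_A)\setminus\{0\}$. The maximum of $x^*$ on $D_A$ is attained at an extreme point, so it is negative. Choose $\varepsilon>0$ such that $x^*+\varepsilon\varphi<0$ on $D_A$. Then $x^*+\varepsilon\varphi$ is bounded above on $A$, and (2.3) gives $x^*+\varepsilon B_{X^*}\subset\mathrm{dom}(\sigma_A)$. □

The next proposition is related to Saint Raymond's theorem on sublevel sets [14]. Its proof uses the projective device of Moors [15].

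**Proposition 2.1.** *A proper closed convex set $A$ in a Banach space $X$ is $*$-continuous if and only if it is continuous and boundedly weakly compact.*

*Proof.* For a continuous set, the maximizing sequences of every $x^*\in\mathrm{dom}(\sigma_A)\setminus\{0\}$ are bounded by (2.2). This proves the sufficiency.

Let $A$ be $*$-continuous. By Theorem 1.1, it is continuous, so (2.3) holds. After a translation, $\varphi\ge1$ on $A$. Then
$$M:=\{0\}\cup\{a/\varphi(a):a\in A\}$$
is bounded. We claim that every $x^*\in X^*$ attains its supremum $s$ on $M$. This is clear if $s=0$ or $x^*=s\varphi$. Otherwise, $y^*:=x^*-s\varphi$ is nonzero and nonpositive on $A$, and there exist $a_n\in A$ such that
$$0\le\varepsilon_n:=-\langle y^*,a_n\rangle/\varphi(a_n)\to0.$$
Applying (2.2) to $y^*$, we get $r\|a_n\|\le c'+\varepsilon_n\|\varphi\|\|a_n\|$. Hence $\{a_n\}$ is bounded and $\langle y^*,a_n\rangle\to0=\sigma_A(y^*)$. A weak subsequential limit $a\in A$ then satisfies $\langle x^*,a/\varphi(a)\rangle=s$, which proves the claim.

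By the James theorem, $\overline{\mathrm{co}}(M)$ is weakly compact. Since $\{a\in A:\varphi(a)\le t\}\subset t\,\overline{\mathrm{co}}(M)$ for all $t>0$, the set $A$ is boundedly weakly compact. □

**Remark 2.1.** By Proposition 2.1, a proper $*$-continuous set can have an interior point only in a reflexive space (compare the result of Lin and Yu [16] on the weak drop property). If such a set is unbounded, then its affine hull is dense by Lemma 2.2. Translating it to contain $0$, we see that its intersection with $B_X$ has dense span, and so $X$ is WCG.

**Definition 2.1.** A closed convex set $A\subset X$ has a *reflexive lifting* if $A=x_0+T(C)$, where $x_0\in X$, $C$ is a continuous closed convex set in a reflexive Banach space $R$, and $T:R\to X$ is a bounded linear operator.

## 3. Main Results

We begin with a criterion that refers only to the space $X$.

**Theorem 3.1.** *Let $A$ be an unbounded proper $*$-continuous set in a Banach space $X$. The following conditions are equivalent:*

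*(i) $A$ has a reflexive lifting.*

*(ii) There exists a weakly compact set $W\subset X$ such that*
$$\mathrm{aff}(A)\subset A-\mathbb R_+d+W\tag{3.1}$$
*for every $d\in A^\infty\setminus\{0\}$.*

*(iii) There exists a weakly compact set $W\subset X$ such that (3.1) holds for every extreme point $d$ of $D_A$.*

*(iv) $A$ has a reflexive lifting in which $T$ is injective.*

*Proof.* The implications (ii)$\Rightarrow$(iii) and (iv)$\Rightarrow$(i) are trivial.

Suppose that (i) holds, with $A=x_0+T(C)$. By Remark 2.1, $T$ has dense range. Hence $-T^*\varphi\in\mathrm{dom}(\sigma_C)\setminus\{0\}$, and (2.2) gives
$$r\|u\|\le\varphi(Tu)+c'\quad\forall u\in C.$$
Let $d\in A^\infty\setminus\{0\}$ and $a\in A$, and choose $u_n\in C$ with $x_0+Tu_n=a+nd$. Then $\{u_n/n\}$ is bounded, and a weak subsequential limit $v$ satisfies $v\in C^\infty$ and $Tv=d$. By Lemma 2.2(i), $R=C-\mathbb R_+v+B_R$. Therefore
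$$\mathrm{aff}(A)\subset x_0+T(R)=A-\mathbb R_+d+T(B_R),$$
and (ii) holds with $W=T(B_R)$.

Suppose that (iii) holds. We may assume that $0\in A$. Put
$$V:=\mathrm{span}(A),\qquad L_0:=\{a\in A:\varphi(a)\le1\}.\tag{3.2}$$
The set $L_0$ is weakly compact. By Theorem 1.2, there is a reflexive space $R_0$, continuously included in $X$, with $W\cup L_0\subset B_{R_0}$. Let $R$ be the closure of $V$ in $R_0$. Then $A$ is closed in $R$. Since $a/\max\{1,\varphi(a)\}\in L_0$ for $a\in A$,
$$\|a\|_R\le\max\{1,\varphi(a)\}\le\varphi(a)+c+1\quad\forall a\in A.$$
Thus (2.3) holds in $R$ with the functional $\varphi|_R$, and $A^\infty$ and $D_A$ are unchanged.

Let $d$ be an extreme point of $D_A$, and let $x\in V$. By (3.1), for each $n$ there exists $q_n\in A-\mathbb R_+d$ with $nx-q_n\in W$. Then $q_n/n\in A-\mathbb R_+d$ and $\|x-q_n/n\|_R\le1/n$. Hence $A-\mathbb R_+d$ is dense in $R$. By Lemma 2.2(ii), $A$ is continuous in $R$, and (iv) holds. □

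**Corollary 3.1.** *Let $A$ be an unbounded proper $*$-continuous set in $X$ with $0\in A$, and let $V=\mathrm{span}(A)$. Suppose that, for every weakly compact $W\subset X$, some nonzero linear functional on $V$, not necessarily continuous, is bounded above on $A\cup(V\cap W)$ and vanishes at a point of $A^\infty\setminus\{0\}$. Then $A$ has no reflexive lifting.*

*Proof.* Otherwise, take $W$ from Theorem 3.1(ii), a corresponding functional $\ell$, and $d\in A^\infty\setminus\{0\}$ with $\ell(d)=0$. Since $V=A-\mathbb R_+d+(V\cap W)$, the functional $\ell$ is bounded above on $V$. This contradicts $\ell\ne0$. □

The following theorem gives a lifting when neither the space nor the set of extreme recession directions is too large.

**Theorem 3.2.** *Let $A$ be an unbounded proper $*$-continuous set in a Banach space $X$ with $\mathrm{dens}(X)<\mathfrak d$. Suppose that the extreme points of $D_A$ can be covered by fewer than $\mathfrak d$ norm compact sets. Then $A$ has a reflexive lifting.*

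*Proof.* Assume that $0\in A$, use the notation (3.2), and put $L:=L_0-L_0$. Then $L$ is absolutely convex and weakly compact. It contains $D_A$ and absorbs every bounded subset of $A$, and $V=\bigcup_n nL$. Choose a dense subset $S_n$ of $nL$ with $|S_n|\le\mathrm{dens}(X)$, and put $S:=\bigcup_nS_n$. Let $\mathcal H$ be a family of fewer than $\mathfrak d$ norm compact subsets of $D_A$ that covers its extreme points.

Fix $x\in S$, $H\in\mathcal H$ and $k\in\mathbb N$. The continuous functions $d\mapsto\mathrm{dist}(x+nd,A)$ are nonincreasing in $n$ on $H$, and they tend pointwise to $0$ by Lemma 2.2(i). By the Dini theorem, there exist $n\in\mathbb N$ and points $a_d\in A$ such that $\|x+nd-a_d\|\le2^{-k}$ for all $d\in H$. The points $a_d$ form a bounded subset of $A$. Hence there is a positive integer $m_{x,H}(k)$ such that
$$x\in A-\mathbb R_+d+\big(m_{x,H}(k)L\cap2^{-k}B_X\big)\quad\forall d\in H.\tag{3.3}$$

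There are fewer than $\mathfrak d$ functions $m_{x,H}$, so they do not form a dominating family. Hence there exists $N\in\mathcal N$ such that, for each pair $(x,H)$, one has $N(k)>m_{x,H}(k)$ for some $k$. We may assume that $N(k)\ge k$ for all $k$. Put
$$W_0:=\bigcup_{k\in\mathbb N}\big(N(k)L\cap2^{-k}B_X\big).$$
Each set in this union is weakly compact and contains $0$, and every weak neighborhood of $0$ contains all but finitely many of them. Thus $W_0$ is weakly compact. By (3.3), $S\subset A-\mathbb R_+d+W_0$ for every extreme point $d$ of $D_A$.

Finally, for $y\in nL$, choose $x\in S_n$ with $\|y-x\|\le2^{-2n}$. Then $y-x\in2nL\cap2^{-2n}B_X\subset W_0$. Hence $V\subset S+W_0$, and Theorem 3.1(iii) holds with $W=W_0+W_0$. □

We turn to the counterexamples. We shall cut a convex set by discontinuous linear functionals indexed by $\mathcal N$. Along each recession direction, at most one cut is critical, and its discontinuity makes it invisible to $X^*$. On the other hand, every weakly compact set keeps one of these functionals bounded. Three lemmas are needed.

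**Lemma 3.1.** *Let $Y$ be a nonreflexive WCG space without the Schur property. Then there exist a normalized weakly null sequence $\{e_i\}$ in $Y$, a bounded sequence $\{e_i^*\}$ in $Y^*$ biorthogonal to it, and norm-one functionals $u_j^*\in Y^*$ $(j\in\mathbb N)$ vanishing at every $e_i$, such that*
$$\inf_{j\in\mathbb N}|u_j^*|_W=0\quad\text{for every weakly compact }W\subset Y.\tag{3.4}$$

*Proof.* Some separable closed subspace of $Y$ is nonreflexive and fails the Schur property. Using Lemma 2.1(i) and composing functionals with the projection, we may therefore assume that $Y$ is separable.

By the Bessaga–Pełczyński selection principle, $Y$ contains a normalized weakly null basic sequence $\{e_i\}$. Let $\{e_i^*\}$ be a bounded sequence of extensions of its coordinate functionals. Fix $y^{**}\in Y^{**}\setminus Y$. It is not weak\* continuous on the weak\* metrizable ball $B_{Y^*}$. Hence there is a weak\* null sequence $\{f_j\}$ with $\inf_j|\langle y^{**},f_j\rangle|>0$. Choosing terms alternately from $\{e_i\}$ and $\{f_j\}$, we pass to subsequences, keeping the corresponding $e_i^*$, such that
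$$|\langle f_j,e_i\rangle|\le2^{-i-j}\quad\forall i,j\in\mathbb N.$$
Put
$$g_j:=f_j-\sum_i\langle f_j,e_i\rangle e_i^*,\qquad G:=Y/\overline{\mathrm{span}}\{e_i:i\in\mathbb N\},$$
and identify $G^*$ with the annihilator of $\{e_i\}$. Then $g_j\in G^*$ and $\|g_j-f_j\|\to0$. So $\{g_j\}$ is weak\* null but not weakly null, and $G$ is not reflexive.

Let $Z$ be the set of rational convex combinations of a countable weak\* dense subset of $B_{G^*}$. The closure of $Z$ in the Mackey topology $\tau(G^*,G)$ is convex. By the Mackey–Arens theorem, it is weak\* closed, so it equals $B_{G^*}$.

Let $W\subset G$ be weakly compact, and let $\varepsilon>0$. By the Krein theorem, we may take $W$ absolutely convex. Since $G$ is not reflexive, $\varepsilon B_G\not\subset W$, and separation gives a norm-one $g\in G^*$ with $|g|_W<\varepsilon$. Thus the Mackey open set
$$\{g\in G^*:\|g\|>1/2,\ |g|_W<\varepsilon\}$$
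meets $B_{G^*}$, and hence meets $Z$. Let $\{u_j^*\}$ enumerate $\{z/\|z\|:z\in Z\setminus\{0\}\}$. Since the quotient map preserves weak compactness, (3.4) follows. □

**Lemma 3.2.** *Let $Y$ be as in Lemma 3.1. Then there exist an absolutely convex weakly compact set $L\subset Y$ with dense span $V_0$, a closed convex set $K\subset L$, and linear functionals $\ell_\alpha:V_0\to\mathbb R$ $(\alpha\in\mathcal N)$ with the following properties.*

*(a) Each $\ell_\alpha$ is weakly continuous on $L$, but is not norm continuous on $V_0$.*

*(b) For each $y\in V_0$, the function $\alpha\mapsto\ell_\alpha(y)$ is bounded and continuous.*

*(c) $\max_{d\in K}\ell_\alpha(d)=1$ for each $\alpha$.*

*(d) For each $d\in K$, there exists $\beta\in\mathcal N$ such that $\ell_\alpha(d)\le1-4^{-k}$ whenever $\alpha|k\ne\beta|k$.*

*(e) For each weakly compact $W\subset Y$, some $\ell_\alpha$ is bounded on $V_0\cap W$.*

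*Proof.* Reindex the biorthogonal system of Lemma 3.1 as $\{e_s,e_s^*\}$, where $s$ runs over the nonempty finite sequences of positive integers. Write $|s|$ for the length of $s$. Let $L$ be an absolutely convex weakly compact set that has dense span $V_0$ and contains all the $e_s$. Put
$$d_\alpha:=\sum_{k\ge1}2^{-k}e_{\alpha|k},\qquad h_\alpha:=3\sum_{k\ge1}2^{-k}e^*_{\alpha|k},\qquad K:=\overline{\mathrm{co}}\{d_\alpha:\alpha\in\mathcal N\}\subset L.$$

Fix $d\in K$, and set $\mu_s:=2^{|s|}\langle e_s^*,d\rangle$. Then $0\le\mu_s\le1$, and $\mu_s+\mu_t\le1$ for distinct $s,t$ of the same length. Indeed, these closed convex conditions hold at every $d_\alpha$. Moreover,
$$1-\langle h_\alpha,d\rangle=3\sum_{k\ge1}4^{-k}(1-\mu_{\alpha|k}).\tag{3.5}$$
Thus $h_\alpha\le1$ on $K$, with equality at $d_\alpha$.

Let $U_k:=\{\alpha:\langle h_\alpha,d\rangle>1-4^{-k}\}$. By (3.5), $\mu_{\alpha|k}>2/3$ for $\alpha\in U_k$. Hence all members of $U_k$ have the same initial segment of length $k$. Since the sets $U_k$ decrease, some $\beta\in\mathcal N$ extends all the segments obtained from the nonempty $U_k$. So (c) and (d) hold with $h_\alpha$ in place of $\ell_\alpha$.

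Next, we construct $z_s^*\in Y^*$ and $y_s\in V_0\cap B_Y$ by induction on $|s|$. Let $s$ have length $k-1\ge0$, and suppose that $z_t^*$ and $y_t$ are defined for all nonempty initial segments $t$ of $s$, including $s$ itself when $k>1$. With $t$ ranging over these segments, put
$$v^*:=\sum_tz_t^*,\qquad m:=\|v^*\|+k+1,\qquad L':=L\cup\{y_t\}_t.$$
Let $z^*_{(s,n)}$ $(n\in\mathbb N)$ list, with repetitions allowed, all the functionals $mu_j^*$ such that
$$|mu_j^*|_{L'}\le2^{-k}.\tag{3.6}$$
Such functionals exist by (3.4). Since $\|v^*+z^*_{(s,n)}\|\ge k+1$, we can choose $y_{(s,n)}\in V_0\cap B_Y$ with
$$\langle v^*+z^*_{(s,n)},y_{(s,n)}\rangle\ge k.\tag{3.7}$$

Define
$$\ell_\alpha(y):=\langle h_\alpha,y\rangle+\sum_{k\ge1}\langle z^*_{\alpha|k},y\rangle\quad\forall y\in V_0.$$
By (3.6) and the boundedness of $\{e_s^*\}$, this series and the series for $h_\alpha$ converge uniformly on $\mathcal N\times L$, and their sums are bounded there. This gives (b) and the first half of (a). By (3.6) and (3.7),
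$$\ell_\alpha(y_{\alpha|k})\ge k-1-\|h_\alpha\|\quad\forall k\in\mathbb N,$$
which gives the second half of (a). Every $z_s^*$ vanishes on $K$, so $\ell_\alpha=h_\alpha$ on $K$, and (c) and (d) hold.

Finally, let $W$ be weakly compact. Applying (3.4) to $W\cup L'$, we see that every $s$ of length $k-1$ has an extension $(s,n)$ with $|z^*_{(s,n)}|_W\le2^{-k}$. Hence there exists $\alpha\in\mathcal N$ with $|z^*_{\alpha|k}|_W\le2^{-k}$ for all $k$. This proves (e). □

Recall that $x^*$ *strongly exposes* a closed convex set $B$ if $\sigma_B(x^*)<+\infty$ and every maximizing sequence of $x^*$ in $B$ converges in norm.

**Lemma 3.3.** *Let $A$ be an unbounded proper $*$-continuous set in $X$, and let $a_0\in A$ be such that $\mathbb R_+(A-a_0)$ is dense in $X$. Then there exists a $*$-continuous set $B$ with $\frac12(A+a_0)\subset B\subset A$ that is strongly exposed by every $x^*\in\mathrm{dom}(\sigma_B)\setminus\{0\}$.*

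*Proof.* Assume that $a_0=0$. By Remark 2.1 and Lemma 2.1(ii), we may assume that the norm is locally uniformly rotund. Take $\varphi$ and $c$ as in (2.3) for this norm. Let $p:X\to[0,+\infty]$ be the Minkowski functional of $A$, let $\rho(s):=\sqrt{1+s^2}$, and put
$$\psi(x):=\tfrac12\exp\big(\rho(\|x\|)-\varphi(x)-c-1\big),\qquad B:=\{x:p(x)+\psi(x)\le1\}.$$
The function $\psi$ is convex, is Lipschitz on bounded sets, and satisfies $0<\psi\le\frac12$ on $A$. Hence $B$ is closed and convex, and $\frac12A\subset B\subset A$. In particular, $\mathrm{dom}(\sigma_B)=\mathrm{dom}(\sigma_A)$, and $B$ is $*$-continuous by Proposition 2.1.

Let $x^*\in\mathrm{dom}(\sigma_B)\setminus\{0\}$. The density assumption gives $\sigma_B(x^*)>0$. Let $b\in B$ be a maximizer, and let $\{b_n\}$ be a maximizing sequence, which is bounded by (2.2). Put
$$m_n:=\tfrac12(b+b_n),\qquad\delta_n:=\tfrac12\big(\psi(b)+\psi(b_n)\big)-\psi(m_n)\in[0,\tfrac12].$$
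Then $p(m_n)+\psi(m_n)\le1-\delta_n$. Since $p(m_n)\le1$ and $\psi$ is Lipschitz on bounded sets, there exists $\kappa>0$ such that $(1+\kappa\delta_n)m_n\in B$ for all $n$. As $\langle x^*,m_n\rangle\to\sigma_B(x^*)>0$, it follows that $\delta_n\to0$.

Let $\eta_n:=\frac12(\rho(\|b\|)+\rho(\|b_n\|))-\rho(\|m_n\|)\ge0$. The arithmetic-geometric mean inequality gives $\delta_n\ge\psi(m_n)(e^{\eta_n}-1)$. Since $\inf_n\psi(m_n)>0$, we get $\eta_n\to0$. The function $\rho$ is strictly convex and strictly increasing on $\mathbb R_+$, so $\|b_n\|\to\|b\|$ and $\|m_n\|\to\|b\|$. Therefore $b_n\to b$. □

**Theorem 3.3.** *Let $X$ be a nonreflexive WCG Banach space without the Schur property. Then $X$ contains an unbounded proper $*$-continuous set $B$ that has no reflexive lifting. Moreover, $B$ can be chosen to be strongly exposed by every $x^*\in\mathrm{dom}(\sigma_B)\setminus\{0\}$.*

*Proof.* Write $X=Y\times\mathbb R$, where $Y$ is a closed hyperplane. Then $Y$ satisfies the same assumptions as $X$. With the notation of Lemma 3.2, put
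$$A:=\big\{(y,t):\ t\ge0,\ \ y\in tK+\sqrt t\,L,\ \ \ell_\alpha(y)\le t+1\ \ \forall\alpha\in\mathcal N\big\}.$$
Then $0\in A$, and $A$ is convex because the square root is concave. The image of $[0,n]\times K\times L$ under the map $(t,d,l)\mapsto(td+\sqrt t\,l,t)$ is weakly compact and lies in $2nL\times[0,n]$. By (a), its subset $A\cap\{t\le n\}$ is weakly compact. Hence $A$ is closed and boundedly weakly compact. Also, (2.3) holds with $\varphi(y,t)$ a large multiple of $t$.

We have
$$A^\infty=\mathbb R_+(K\times\{1\}).\tag{3.8}$$
Indeed, the cone on the right lies in $A$ by (c). Conversely, if $(y,t)\in A^\infty$, then $t\ge0$ and $y\in tK+\sqrt{t/n}\,L$ for all $n$, so $y\in tK$.

We claim that $A$ is $*$-continuous. Fix $d\in K$, and take $\beta$ from (d). Let $y\in V_0$ and $\tau:=\ell_\beta(y)$. By (b), there exists $k$ such that $\ell_\alpha(y)\le\tau+1$ whenever $\alpha|k=\beta|k$. For these $\alpha$, (c) gives
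$$\ell_\alpha(y+td)\le\tau+t+1\quad\forall t\ge0.$$
For all the other $\alpha$, (b) and (d) give
$$\ell_\alpha(y+td)\le\sup_{\gamma\in\mathcal N}\ell_\gamma(y)+(1-4^{-k})t\le\tau+t+1$$
as soon as $t$ is large, independently of $\alpha$. Furthermore, for large $t$,
$$y+td=(\tau+t)d+(y-\tau d)\in(\tau+t)K+\sqrt{\tau+t}\,L.$$
Thus $A-\mathbb R_+(d,1)$ contains the graph of $\ell_\beta$. By (a), this graph is the kernel of a discontinuous linear functional on $V_0\times\mathbb R$, so it is dense in $X$. The claim now follows from (3.8), Lemma 2.2(ii) and Proposition 2.1.

Next, fix $a_0=(d,1)$ with $d\in K$. For $(y,\tau)\in V_0\times\mathbb R$, we have
$$d+\varepsilon y=(1+\varepsilon\tau)d+\varepsilon(y-\tau d).$$
Together with (b) and (c), this shows that $a_0+\varepsilon(y,\tau)\in A$ for small $\varepsilon>0$. Hence
$$\mathrm{span}(A)=\mathbb R_+(A-a_0)=V_0\times\mathbb R.\tag{3.9}$$

Let $W\subset X$ be weakly compact, and choose $\alpha$ by applying (e) to the projection of $W$ onto $Y$. The nonzero functional $(y,t)\mapsto\ell_\alpha(y)-t$ on $\mathrm{span}(A)$ is at most $1$ on $A$ and is bounded on $\mathrm{span}(A)\cap W$. By (c) and (3.8), it vanishes at a nonzero point of $A^\infty$. By Corollary 3.1, $A$ has no reflexive lifting.

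Finally, (3.9) allows us to take $B$ from Lemma 3.3. Since $\frac12(A+a_0)\subset B\subset A$, the sets $A$ and $B$ have the same affine hull and the same recession cone. Condition (ii) of Theorem 3.1 for $B$ would therefore imply the same condition for $A$. Hence $B$ has no reflexive lifting. □

We can now answer the question of Section 1.

**Theorem 3.4.** *For a Banach space $X$, the following conditions are equivalent:*

*(i) Every proper $*$-continuous subset of $X$ has a reflexive lifting.*

*(ii) $X$ is reflexive, or $X$ has the Schur property, or $X$ is not WCG.*

*Proof.* Theorem 3.3 gives (i)$\Rightarrow$(ii). Suppose that (ii) holds, and let $A$ be a proper $*$-continuous set. If $A$ is bounded, then it is weakly compact. By Theorem 1.2, it is a bounded, hence continuous, closed convex set in a reflexive space continuously included in $X$.

Let $A$ be unbounded. By Remark 2.1, $X$ is WCG, so it is reflexive or has the Schur property. In the first case, the identity operator gives a lifting. In the second case, weakly compact sets are norm compact. Hence $X$ is separable and $D_A$ is norm compact, and Theorem 3.2 applies. □

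Taking $X=c_0$ in Theorem 3.3 shows that the assumption on $D_A$ in Theorem 3.2 cannot be omitted. The density bound in that theorem is sharp even when $D_A$ is a single point.

**Theorem 3.5.** *There exists a probability measure $\mu$ such that $X=L_1(\mu)\times\mathbb R$ has density $\mathfrak d$ and contains a proper $*$-continuous set that has recession cone $\{0\}\times\mathbb R_+$ and has no reflexive lifting.*

*Proof.* Let $\Gamma\subset\mathcal N$ be a dominating family of cardinality $\mathfrak d$, and let $\mu$ be the product of Lebesgue measures on $[0,1]^\Gamma$. Then $\mathrm{dens}(X)=\mathfrak d$. For $\alpha\in\Gamma$, put
$$G_{\alpha,k}:=\{\omega:\omega_\alpha<4^{-k-\alpha(k)}\},\qquad\eta_\alpha:=\sum_{k\ge1}\mathbf 1_{G_{\alpha,k}},\qquad\xi_\alpha:=\eta_\alpha-\int\eta_\alpha\,d\mu.$$
The functions $\xi_\alpha$ are independent, have mean zero, are essentially unbounded above, and satisfy $\|\xi_\alpha\|_2\le\|\eta_\alpha\|_2\le1$. For $y\in L_2(\mu)$, let $\ell_\alpha(y):=\int\xi_\alpha y\,d\mu$. Define
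$$P:=\{y\in L_2(\mu):|\ell_\alpha(y)|\le1\ \ \forall\alpha\in\Gamma\},\qquad A:=\{(y,t)\in P\times\mathbb R:\|y\|_2^2\le t\}.$$
Each set $A\cap\{t\le n\}$ is weakly compact in $L_2(\mu)\times\mathbb R$, hence in $X$. So $A$ is a closed, convex and boundedly weakly compact subset of $X$. It satisfies (2.3), because $\|y\|_1+|t|\le2t+1$ on $A$. Clearly,
$$A^\infty=\{0\}\times\mathbb R_+,\qquad A-\mathbb R_+(0,1)=P\times\mathbb R,\qquad\mathrm{span}(A)=L_2(\mu)\times\mathbb R.$$

We claim that $P$ is dense in $L_1(\mu)$. For $n\in\mathbb N$, put $E_{\alpha,n}:=\{\xi_\alpha>n\}$ and
$$v_{\alpha,n}:=\big(\mathbf 1_{E_{\alpha,n}}-\mu(E_{\alpha,n})\big)\Big/\int_{E_{\alpha,n}}\xi_\alpha\,d\mu.$$
Then $\|v_{\alpha,n}\|_1\le2/n$ and $\ell_\alpha(v_{\alpha,n})=1$. By independence, $\ell_\beta(v_{\alpha,n})=0$ for $\beta\ne\alpha$. Given $y\in L_2(\mu)$, the set $F:=\{\alpha:|\ell_\alpha(y)|>1\}$ is finite by the Bessel inequality. The functions
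$$y-\sum_{\alpha\in F}\ell_\alpha(y)v_{\alpha,n}$$
belong to $P$ and converge to $y$ in $L_1(\mu)$. This proves the claim. By Lemma 2.2(ii) and Proposition 2.1, $A$ is $*$-continuous.

Let $W\subset X$ be weakly compact. By the Dunford–Pettis theorem, its projection $W_1$ onto $L_1(\mu)$ is bounded and uniformly integrable. Choose $N\in\mathcal N$ such that $\int_G|w|\,d\mu\le2^{-k}$ whenever $w\in W_1$ and $\mu(G)\le4^{-N(k)}$. Take $\alpha\in\Gamma$ with $\alpha(k)\ge N(k)$ for all large $k$. The estimate
$$|\ell_\alpha(w)|\le\|w\|_1+\sum_{k\ge1}\int_{G_{\alpha,k}}|w|\,d\mu$$
shows that $\ell_\alpha$ is bounded on $W_1\cap L_2(\mu)$. Thus the nonzero functional $(y,t)\mapsto\ell_\alpha(y)$ is bounded on $A$ and on $\mathrm{span}(A)\cap W$, and it vanishes at $(0,1)$. By Corollary 3.1, $A$ has no reflexive lifting. □

Theorems 3.2 and 3.5 together give the following corollary.

**Corollary 3.2.** *The cardinal $\mathfrak d$ is the least density of a Banach space containing a $*$-continuous set whose recession cone is a half-line and which has no reflexive lifting. In particular, the existence of such a set in some Banach space of density $\aleph_1$ is equivalent to $\mathfrak d=\aleph_1$, and is therefore independent of ZFC.*
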